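\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs of Stationarity Equivalence and Stable Recovery\\ for the $\ell_1/\ell_p^q$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao, Hu and Wang proved two principal theorems about the $\ell_1/\ell_p^q$ model for sparse recovery. The first identifies its stationary points with those of an $\ell_1-\alpha\ell_p$ model. The second bounds its recovery error under the Restricted Isometry Property (RIP). We give short, self-contained proofs of both at full strength. The first follows from the vanishing of one gradient in two variables, with no subdifferential calculus. For the second, we replace the tail of the error by a single sparse sign vector, so that no decomposition into blocks or into a convex combination of sparse vectors is needed. This argument also gives a weaker RIP condition and a smaller error constant than those originally stated.
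\end{abstract}

\noindent\textbf{Keywords:} Sparse recovery; Ratio of norms; Clarke stationarity; Restricted isometry constant.

\section{Introduction}\label{sec:intro}

In sparse recovery, a vector $x^*\in\mathbb{R}^n$ with at most $k$ nonzero entries is to be reconstructed from $b=Ax^*+e$, where $A\in\mathbb{R}^{m\times n}$ has few rows and $e$ is noise. Finding the sparsest vector consistent with the data is NP-hard \cite{Nat}, and the usual substitute is $\ell_1$ minimization \cite{CDS}. That method succeeds under the Restricted Isometry Property (RIP) \cite{CT}. The condition $\delta_{2k}<1/\sqrt2$ is sufficient \cite{CZ}, and the constant cannot be increased \cite{DG}.

Two families of nonconvex alternatives are relevant here, both with $p>1$.
\begin{enumerate}
\item[(a)] Subtractive models minimize $\|x\|_1-\alpha\|x\|_p$; see \cite{HCGN}.
\item[(b)] Ratio models minimize $\|x\|_1/\|x\|_p$; see \cite{RWDL} for $p=2$. Xie, Su and Ge \cite{XSG} gave an RIP analysis for all $p>1$. Yu and Huang \cite{YH} recently improved the RIP conditions for a wider class of scale-invariant ratios.
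\end{enumerate}
Dinkelbach's parametrization \cite{Din} links the global minimizers of the two families. Zhao, Hu and Wang \cite{ZHW} introduced the objective $\|x\|_1/\|x\|_p^q$, with $0<q\le1$, and linked the stationary points \cite[Theorem~3.1]{ZHW}. They present this as their main theoretical contribution, and an RIP bound \cite[Theorem~4.1]{ZHW} as their main recovery guarantee. We reprove both.

Their proof of the first theorem is already brief, but it relies on nonsmooth chain and quotient rules holding with equality. Their proof of the second refers to the proof of \cite[Theorem~1]{XSG} and replaces two of its lemmas, a cone inequality and an analysis of a scalar equation.

For $p\le2$, the resulting RIP threshold tends to $1/\sqrt2$ as $q\to0$. A proof at full strength must therefore be as precise as the sharp $\ell_1$ theory. The classical method of cutting the error into blocks gives smaller thresholds, such as $\sqrt2-1$ \cite{Can} and $4/\sqrt{41}$ \cite{AS}. The established route to $1/\sqrt2$ is that of Cai and Zhang \cite{CZ}. It writes the tail of the error as a convex combination of sparse vectors, by induction on the support. It then inserts these vectors into a quadratic identity and tunes a free parameter. Xu and Xu \cite{XX} found the decomposition independently, and it is still used in current work \cite{Zha}.

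This note offers the following.
\begin{enumerate}
\item Stationarity from the definition. We show that the ratio objective and a positive multiple of the subtractive objective differ by a function with vanishing local Lipschitz constant. The only property of the norms that enters is their Lipschitz continuity.
\item Recovery from one test vector. We test the RIP against one explicit sparse vector (Lemma~\ref{lem:test}). This replaces the decomposition, the quadratic identity and the tuning. Apart from textbook norm inequalities, the proof uses only Bernoulli's inequality and the spectral theorem.
\end{enumerate}

Several ingredients are known, and we prove each where it is used. A function with zero strict derivative does not affect the Clarke subdifferential; see \cite[Chapter~2]{Cla}. Pairing the image of the error with the image of its largest entries is standard \cite{Can}. The closest argument we know is that of \cite[Theorem~3.1]{XX}, which combines this pairing with the convex decomposition and bounds the diagonal and off-diagonal terms separately. A joint treatment of those terms appears in \cite{AS} and \cite[Theorem~6.13]{FR}. Our inequality \eqref{eq:dual} is the classical duality between the sum of the $k$ largest moduli and $\max\{\|\cdot\|_\infty,\|\cdot\|_1/k\}$ \cite[Chapter~IV]{Bha}, and is a dual form of the decomposition in \cite{CZ,XX}. Lemma~\ref{lem:cone} streamlines the cone estimates of \cite{XSG,ZHW}, and its use of Bernoulli's inequality comes from \cite{ZHW}. The step we have not seen elsewhere is the choice of test vector that turns this duality directly into the sharp RIP estimate. We did not have access to the proofs in \cite{XSG} or \cite[Section~5]{YH}, and our account of the former follows \cite{ZHW}.

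Section~\ref{sec:notation} fixes notation. Section~\ref{sec:framework} treats stationarity, Section~\ref{sec:rip} treats recovery, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:notation}

Let $1\le k\le n$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $T\subseteq\{1,\dots,n\}$, the vector $x_T$ agrees with $x$ on $T$ and vanishes on the complement $T^c$. The function $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}(0)=0$. We write $\mathbb{R}_{++}=(0,\infty)$.

\subsection{Nonsmooth Analysis}

If $f$ is Lipschitz near $x$, its Clarke directional derivative and subdifferential are
\begin{equation}\label{eq:clarke}
f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},
\qquad
\partial f(x)=\{\xi:\langle\xi,d\rangle\le f^\circ(x;d)\text{ for all }d\}.
\end{equation}
A closed convex set $\Omega$ has the normal cone $N_\Omega(x)=\{\xi:\langle\xi,y-x\rangle\le0\text{ for all }y\in\Omega\}$ at $x\in\Omega$. We call $x$ stationary for $f$ on $\Omega$ if $0\in\partial f(x)+N_\Omega(x)$.

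\subsection{Restricted Isometries}

The restricted isometry constant $\delta_{2k}$ of $A$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\qquad\text{for all $2k$-sparse }x.
\]
Thus every principal submatrix of $I-A^\top A$ of order at most $2k$ has its eigenvalues in $[-\delta_{2k},\delta_{2k}]$. Such a submatrix is symmetric, so its operator norm is at most $\delta_{2k}$. This gives the familiar bound
\begin{equation}\label{eq:bilinear}
\langle(I-A^\top A)x,\,y\rangle\le\delta_{2k}\|x\|_2\|y\|_2
\qquad\text{if }|\operatorname{supp}(x)\cup\operatorname{supp}(y)|\le2k.
\end{equation}

\section{The $\ell_1/\ell_p^q$ Framework}\label{sec:framework}

\subsection{Problem Formulations}

Fix $p>1$, $0<q\le1$ and a closed convex set $\Omega\subseteq\mathbb{R}^n$. Let $\phi:\mathbb{R}_{++}\to\mathbb{R}$ be $C^1$ with $\phi'>0$. The models of \cite{ZHW} minimize over $\Omega$ one of the functions
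\[
F(x)=\frac{\|x\|_1}{\|x\|_p^q},\qquad
F_\phi(x)=\phi(F(x)),\qquad
G(x)=\|x\|_1-\alpha\|x\|_p .
\]
For $F$ and $F_\phi$, the origin is excluded.

\subsection{Equivalence of Stationary Points}

\begin{theorem}[{\cite[Theorem~3.1]{ZHW}}]\label{thm:stat}
Let $x^*\in\Omega\setminus\{0\}$ and $\alpha=q\|x^*\|_1/\|x^*\|_p$. Then $x^*$ is stationary for $F_\phi$ on $\Omega$ exactly when it is stationary for $G$ on $\Omega$.
\end{theorem}

\begin{proof}
Put $\kappa=\phi'(F(x^*))/\|x^*\|_p^q>0$. The $C^1$ function
\[
R(\sigma,\tau)=\phi(\sigma\tau^{-q})-\kappa(\sigma-\alpha\tau)
\]
has gradient $(\kappa,-\kappa\alpha)-\kappa(1,-\alpha)=0$ at $(\|x^*\|_1,\|x^*\|_p)$. Both norms are Lipschitz. By the mean value theorem, the Lipschitz constant of $F_\phi-\kappa G=R(\|\cdot\|_1,\|\cdot\|_p)$ on a ball centered at $x^*$ therefore tends to $0$ with the radius. Now \eqref{eq:clarke} gives $F_\phi^\circ(x^*;\cdot)=\kappa G^\circ(x^*;\cdot)$, and hence $\partial F_\phi(x^*)=\kappa\,\partial G(x^*)$. The theorem follows because $N_\Omega(x^*)$ is a cone.
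\end{proof}

In \cite{ZHW}, the two stationarity conditions are written with the sets $\phi'(F(x^*))\partial F(x^*)$ and $\partial\|x^*\|_1-\alpha\nabla\|x^*\|_p$. These are the same sets as ours. The first equals $\kappa\,\partial G(x^*)=\partial F_\phi(x^*)$, by the case $\phi(t)=t$ of the identity just proved. The second equals $\partial G(x^*)$, because $\|\cdot\|_p$ is $C^1$ near $x^*$, so that its difference quotient in \eqref{eq:clarke} converges to $\langle\nabla\|x^*\|_p,d\rangle$.

\section{RIP Analysis}\label{sec:rip}

From now on $\Omega=\{x:\|Ax-b\|_2\le\varepsilon\}$. Given $\gamma>0$, set
\[
a=q\gamma k^{\frac1p-1},\qquad
M=k^{\frac1{\min\{p,2\}}-\frac1p}\ge1,\qquad
c_0=q\gamma+k^{1-\frac1p},
\]
and let $t_0$ be the positive solution of
\begin{equation}\label{eq:t0}
t_0^p=1+a+at_0 .
\end{equation}
There is exactly one, since $t^p-at-a-1$ is convex on $[0,\infty)$, is negative at $0$, and tends to infinity. We state the recovery theorem with its original constants.

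\begin{theorem}[{\cite[Theorem~4.1]{ZHW}}]\label{thm:rip}
Let $x^*\ne0$ be $k$-sparse with $\|x^*\|_1/\|x^*\|_p\le\gamma$, and let $b=Ax^*+e$ with $\|e\|_2\le\varepsilon$. Suppose that
\[
\delta_{2k}<\hat\delta:=\Bigl(1+k^{\frac2{\min\{p,2\}}-2}(q\gamma t_0+c_0)^2\Bigr)^{-1/2}.
\]
Then every minimizer $\bar x$ of $F$ on $\Omega$ satisfies $\|\bar x-x^*\|_2\le C\varepsilon$, where
\begin{equation}\label{eq:C}
C=\frac{2\sqrt{1+\delta_{2k}}}{1-\delta_{2k}/\hat\delta}
\left[1+k^{\frac1{\min\{p,2\}}-\frac1{2p}-\frac12}\,c_0^{1/2}\Bigl(1+\frac{q\gamma t_0}{2c_0}\Bigr)\right].
\end{equation}
\end{theorem}

Let $h=\bar x-x^*$, which we may assume is nonzero. Let $T$ index $k$ entries of $h$ of largest modulus, with ties broken arbitrarily, and put
\[
u=h_T,\qquad v=h_{T^c},\qquad \mu=\|u\|_2/\sqrt k>0 .
\]
The choice of $T$ and the comparison of norms on $\mathbb{R}^k$ give
\begin{equation}\label{eq:basic}
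\|v\|_\infty\le\mu,\qquad \|u\|_1\le k\mu,\qquad \|u\|_p\le Mk^{1/p}\mu .
\end{equation}
The first lemma uses the minimality of $\bar x$, and the second uses the RIP.

\begin{lemma}\label{lem:cone}
We have $\|v\|_1\le\rho k\mu$ for every $\rho>0$ such that
\begin{equation}\label{eq:rho}
1+a(M^p+\rho)^{1/p}\le\rho .
\end{equation}
\end{lemma}

\begin{proof}
The support $J$ of $x^*$ has at most $k$ elements, so
\[
\|\bar x\|_1-\|x^*\|_1\ge\|h\|_1-2\|h_J\|_1\ge\|v\|_1-\|u\|_1 .
\]
On the other hand, $F(\bar x)\le F(x^*)$, the triangle inequality and Bernoulli's inequality $(1+t)^q\le1+qt$ yield
\[
\|\bar x\|_1\le\|x^*\|_1\Bigl(1+\frac{\|h\|_p}{\|x^*\|_p}\Bigr)^q\le\|x^*\|_1+q\gamma\|h\|_p .
\]
Hence $\|v\|_1\le k\mu+q\gamma\|h\|_p$. Write $\|v\|_1=sk\mu$. By \eqref{eq:basic},
$\|h\|_p^p\le\|u\|_p^p+\mu^{p-1}\|v\|_1\le k\mu^p(M^p+s)$, and so
\[
s\le1+a(M^p+s)^{1/p}.
\]
If $s=c\rho$ with $c>1$, the right side is less than $c\bigl(1+a(M^p+\rho)^{1/p}\bigr)\le c\rho=s$, which is impossible. Thus $s\le\rho$.
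\end{proof}

\begin{lemma}\label{lem:test}
If $\rho\ge1$ and $\|v\|_1\le\rho k\mu$, then
$\langle Au,Ah\rangle\ge\bigl(1-\delta_{2k}\sqrt{1+\rho^2}\bigr)\|u\|_2^2$.
\end{lemma}

\begin{proof}
Put $w=(I-A^\top A)u$. Let $S\subseteq T^c$ index the $k$ largest of the numbers $|w_i|$, $i\in T^c$, with $S=T^c$ if $|T^c|\le k$. Let $\theta$ be the largest of the remaining numbers, or $0$ if none remain. Our test vector is
\[
z=\rho\mu\operatorname{sign}(w_S),\qquad\text{so that}\quad\|z\|_2\le\rho\|u\|_2 .
\]
We have $|w_i|\ge\theta$ on $S$, $|w_i|\le\theta$ on $T^c\setminus S$, and $\|v\|_\infty\le\rho\mu$. Therefore
\begin{equation}\label{eq:dual}
\langle w,v\rangle
\le\theta\|v\|_1+\sum_{i\in S}(|w_i|-\theta)|v_i|
\le\rho\mu\Bigl(k\theta+\sum_{i\in S}(|w_i|-\theta)\Bigr)
=\langle w,z\rangle,
\end{equation}
where the equality holds because $|S|=k$ or $\theta=0$. The vectors $u$ and $z$ are orthogonal and supported in $T\cup S$, which has at most $2k$ elements. By \eqref{eq:dual} and \eqref{eq:bilinear},
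\[
\|u\|_2^2-\langle Au,Ah\rangle=\langle w,u+v\rangle\le\langle w,u+z\rangle
\le\delta_{2k}\|u\|_2\|u+z\|_2\le\delta_{2k}\sqrt{1+\rho^2}\,\|u\|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Suppose that $\rho>0$ satisfies \eqref{eq:rho} and $\delta_{2k}\sqrt{1+\rho^2}<1$. Then $\rho\ge1$, so both lemmas apply. Since $x^*,\bar x\in\Omega$, we have $\|Ah\|_2\le2\varepsilon$, and hence $\langle Au,Ah\rangle\le2\varepsilon\sqrt{1+\delta_{2k}}\,\|u\|_2$. Also, $\|h\|_2^2\le\|u\|_2^2+\mu\|v\|_1\le(1+\rho)\|u\|_2^2$. With Lemma~\ref{lem:test}, these bounds give
\begin{equation}\label{eq:general}
\|h\|_2\le\sqrt{1+\rho}\,\|u\|_2\le
\frac{2\sqrt{1+\delta_{2k}}}{1-\delta_{2k}\sqrt{1+\rho^2}}\,\sqrt{1+\rho}\;\varepsilon .
\end{equation}

It remains to match the stated constants. Take $\rho=Mt_0^p$. This satisfies \eqref{eq:rho}, because $M\ge1$, $p>1$ and \eqref{eq:t0} give
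\begin{equation}\label{eq:strict}
1+a(M^p+Mt_0^p)^{1/p}<M+aM(1+t_0)=Mt_0^p .
\end{equation}
Equation \eqref{eq:t0} also says that $q\gamma t_0+c_0=k^{1-1/p}t_0^p$. Thus $\hat\delta=(1+\rho^2)^{-1/2}$, and \eqref{eq:general} applies. Finally, since $1+t/2\ge\sqrt{1+t}$ for $t\ge0$, the square bracket in \eqref{eq:C} is at least
\[
1+k^{\frac1{\min\{p,2\}}-\frac1{2p}-\frac12}(c_0+q\gamma t_0)^{1/2}
=1+Mt_0^{p/2}\ge\sqrt{1+\rho}.
\]
So \eqref{eq:general} implies $\|h\|_2\le C\varepsilon$.
\end{proof}

The proof gives somewhat more than the theorem. Minimality entered only through $F(\bar x)\le F(x^*)$, so \eqref{eq:general} holds for every nonzero feasible $\bar x$ with that property. Moreover, \eqref{eq:strict} is strict, so some $\rho<Mt_0^p$ also satisfies \eqref{eq:rho}. This raises the threshold and lowers the error constant for all parameter values.

For example, take $p=2$, $q=1$ and $\gamma=\sqrt k$. Then $a=M=1$ and $t_0=2$, so $\hat\delta=1/\sqrt{17}$. But $\rho=3$ satisfies \eqref{eq:rho}, so $\delta_{2k}<1/\sqrt{10}$ already suffices. Improved conditions for $q=1$ were obtained in \cite{YH}, and we claim no priority for the constants in that case.

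The derivation of \eqref{eq:general} is also valid for $q=0$, which is $\ell_1$ minimization. There $a=0$ and we may take $\rho=1$. We recover the sharp condition $\delta_{2k}<1/\sqrt2$, with the same error constant for sparse signals as in \cite[Theorem~2.1]{CZ}.

\section{Conclusion}\label{sec:conclusion}

Both principal theorems on the $\ell_1/\ell_p^q$ model have direct proofs. The stationarity equivalence reduces to the tangency of two smooth functions of two variables. The recovery guarantee reduces to a scalar bound on the tail of the error and an RIP estimate against one sign vector. Lemma~\ref{lem:test} does not involve the objective, so it applies to any recovery method whose error satisfies $\|h_{T^c}\|_1\le\rho\sqrt k\,\|h_T\|_2$ for some $\rho\ge1$.

\end{document}
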